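\documentclass[11pt,fleqn]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\let\geq\geqslant
\let\leq\leqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Item}[1]{\item[\mbox{\rm (#1)}]}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title[Tropical Foster's Theorem]{Tropical Foster's Theorem and Inverse Sensitivity in Matroid Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a real weighting of a matroid, the tolerance of an element is the distance between its weight and its min-max weight. We ask what the tolerances reveal about the weights. For every connected matroid $M$ with at least two elements, a nonnegative vector is a vector of tolerances if and only if its minimum is attained at least twice. If the vector is positive and has only this one tie, then it comes from exactly $2\beta(M)$ weightings up to an additive constant, where $\beta$ is Crapo's invariant. Over all vectors, the largest dimension of the set of solutions is the height of the lattice of cyclic flats. As an application, we give an explicit recursion for all tropical critical points of $M$ for arbitrary generic data; earlier formulas required rapidly increasing data or a uniform matroid. If $M$ is represented over the reals, we also obtain the leading terms of the corresponding ordinary critical points.
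\end{abstract}

\maketitle

\section{Introduction}

Sensitivity analysis for the minimum weight basis problem starts with a matroid $M$ on a set $E$ and a weighting $x:E\to\RR$. For each element, it reports how far the weight of this element can move before an optimal basis loses its optimality. Tarjan~\cite{tarjan} carried this out for spanning trees, and Libura~\cite{libura} for all matroids. Jukna and Seiwert~\cite{JS} expressed the answer without reference to a basis. They defined the \emph{min-max weight}, the \emph{bottleneck weight} and the \emph{tolerance} of an element $e$ by
\[
x[e]:=\min_{\substack{C~\mathrm{circuit}\\ e\in C}}\ \max_{f\in C-e}x(f)\,,\qquad
x\{e\}:=\min\{x(e),x[e]\}\,,\qquad
t_x(e):=|x[e]-x(e)|\,,
\]
and showed that the bottleneck weight is the tropical counterpart of Kirchhoff's effective conductance.

Here we go in the opposite direction. Suppose that we are shown the matroid and the tolerances, but not the weights.
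\begin{enumerate}
\item Which vectors can occur as the vector $t_x$ of tolerances?
\item Given the tolerances, which bases can be optimal?
\item How many weightings have the given tolerances, and how can they be found?
\item How many degrees of freedom can the tolerances leave to the weights?
\end{enumerate}
A necessary condition for Question~1 is known: the smallest tolerance inside an optimal solution equals the smallest tolerance outside of it, and this holds well beyond matroids (Chistyakov, Goldengorin and Pardalos~\cite{CGP}). Otherwise, the four questions do not seem to have been asked. Inverse optimization, as in~\cite{SAO}, prescribes an optimal basis but not the tolerances.

The answer to Question~1 turns out to be the same for all connected matroids. The answers to Questions~2 and~3 involve basis activities and Crapo's beta invariant, and the answer to Question~4 involves cyclic flats (Theorems~\ref{thm:foster}--\ref{thm:dim}). The answer to Question~3 also solves a problem from tropical maximum likelihood estimation. The tropical critical points of a matroid were counted in~\cite{ABFKST,AEP}. We show that, for generic data, they are the negated bottleneck weights of the weightings with prescribed tolerances, and this lets us write all of them down (Theorems~\ref{thm:crit} and~\ref{thm:arith}).

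\section{Results}

Throughout, $M$ is a \emph{connected} matroid of rank $r$ on a set $E$ of $n\geq 2$ elements. In particular, $M$ has no loops and no coloops. A direct sum of such matroids can be treated summand by summand, because every circuit lies in one summand. A basis is \emph{$x$-optimal} if it has minimum weight under~$x$. For a vector $t:E\to\RR_{\geq0}$ and a basis $B$, let
\[
W(t):=\{x\in\RR^E\colon t_x=t\}\,,\qquad
W(t,B):=\{x\in W(t)\colon \text{$B$ is $x$-optimal}\}\,.
\]
Both sets are invariant under adding the same constant to all weights. Two elements $e\in B$ and $f\notin B$ are \emph{partners} (relative to $B$) if $B-e+f$ is a basis. The \emph{beta invariant}~\cite{crapo67} of $M$ is the positive integer
\[
\beta(M):=(-1)^r\sum_{S\subseteq E}(-1)^{|S|}\rk(S)\,.
\]

\paragraph{Possible tolerances}
Apart from one forced tie, tolerances obey no constraints.

\begin{thm}[Tropical Foster's theorem]\label{thm:foster}
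A vector $t:E\to\RR_{\geq0}$ is the tolerance vector of some weighting of $M$ if and only if $t$ attains its minimum at least twice.
\end{thm}

So all connected matroids on $E$ have the same tolerance vectors. Bottleneck weights behave differently: by a result of Ardila~\cite{ardila}, their vectors form the Bergman fan of $M$ (up to sign), and this fan determines~$M$.

\begin{rem}
Let the edges of a connected graph have conductances $c_e$, and let $R_e$ be the effective resistance between the ends of~$e$. Foster's theorem~\cite{foster} says that $\sum_e c_eR_e$ is the number of edges in a spanning tree~$B$, that is,
\[
\sum_{e\notin B}c_eR_e=\sum_{e\in B}(1-c_eR_e)\,.
\]
Take $c_e=\eps^{x(e)}$ with $\eps\to0$, and let $B$ be $x$-optimal. By Kirchhoff's formula and its tropical version \cite[Theorem~1]{JS}, the term of an edge $e$ has order $\eps^{t_x(e)}$, on whichever side it stands. Hence the smallest tolerance occurs on both sides. Theorem~\ref{thm:foster} says that this is the only relation among tolerances.
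\end{rem}

\paragraph{Possible optimal bases}
The matroid becomes visible when we ask for the optimal basis.

\begin{thm}[Optimal bases]\label{thm:bases}
Let $t:E\to\RR_{\geq0}$.
\begin{enumerate}
\Item{a} For a basis $B$, the set $W(t,B)$ is nonempty if and only if every element $g$ has a partner $h$ with $t(h)\leq t(g)$. In this case $W(t,B)$ is contractible.
\Item{b} If $t$ attains its minimum at least twice, then at least $2\beta(M)$ bases have this property.
\Item{c} If $t$ is positive, then the nonempty sets $W(t,B)$ are the connected components of $W(t)$.
\end{enumerate}
\end{thm}

\paragraph{Reconstruction}
Call a vector $t$ \emph{simple} if it is positive, attains its minimum exactly twice, and attains each of its other values once. By Theorem~\ref{thm:foster}, simple vectors are dense among all tolerance vectors.

\begin{thm}[Reconstruction]\label{thm:count}
Let $t$ be simple.
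\begin{enumerate}
\Item{a} Up to an additive constant, exactly $2\beta(M)$ weightings have the tolerance vector~$t$.
\Item{b} In each of them, the $r$ lightest elements form the optimal basis. Interchanging the weights of the two elements of smallest tolerance gives another of these weightings, with the same bottleneck weights.
\Item{c} Given an independence oracle for $M$, these weightings can be listed with polynomial delay.
\end{enumerate}
\end{thm}

Brylawski~\cite{brylawski} proved that $\beta(M)=1$ holds exactly for the cycle matroids of series-parallel networks. This gives the following consequence.

\begin{cor}
A simple tolerance vector determines the weights, up to an additive constant and the interchange in Theorem~\ref{thm:count}(b), if and only if $M$ is series-parallel.
\end{cor}

\begin{ex}\label{ex:K4}
The cycle matroid of $K_4$ has $\beta=2$. List the edges as $12,13,14,23,24,34$, and let $t=(1,1,2,3,4,5)$. The four weightings are
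\[
(0,1,2,-2,-2,3)\,,\qquad (0,1,2,-2,2,-3)\,,
\]
and the two obtained from these by interchanging the first two entries.
\end{ex}

\paragraph{Degrees of freedom}
A typical tolerance vector is simple, but a typical \emph{weighting} need not have simple tolerances, as Theorem~\ref{thm:count}(b) shows. In general, $W(t)$ is a finite union of polyhedra. A flat is \emph{cyclic} if it is a union of circuits. Let $\hgt(M)$ be the largest length $k$ of a chain $\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_k=E$ of cyclic flats.

\begin{thm}[Dimension]\label{thm:dim}
For every $t$ we have $\dim W(t)\leq\hgt(M)$. The equality $\dim W(t_x)=\hgt(M)$ holds for all $x$ in a nonempty open set of weightings.
\end{thm}

Since $\hgt(M)=1$ means that all circuits are spanning, the uniform matroids are the only ones in which every tolerance vector leaves finitely many weightings up to a constant.

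\paragraph{Tropical critical points}
Fix an element $e_0$ and a \emph{data vector} $w:E-e_0\to\RR$. A \emph{tropical critical point} is a vector $p:E\to\RR$ with $p(e_0)=0$ such that
\begin{itemize}
\item on every circuit, $p$ attains its minimum at least twice, and
\item on every cocircuit avoiding $e_0$, $w-p$ attains its minimum at least twice.
\end{itemize}
These conditions are the tropical form of the likelihood equations of a linear statistical model. For sufficiently generic $w$ there are $\beta(M)$ such points. Agostini et al.~\cite{ABFKST} proved this for matroids represented over the reals, and gave a formula for the points when $M$ is uniform. Ardila-Mantilla, Eur and Penaguiao~\cite{AEP} proved it for all matroids. They construct the points when the entries of $w$ increase rapidly. For other $w$ they use the invariance of tropical intersection numbers, which preserves the count but does not locate the points. We are not aware of an earlier formula for general $M$ and~$w$.

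Suppose that $w$ has distinct entries. Order $E$ by putting $e_0$ first, followed by the other elements in increasing order of~$w$. Call a basis \emph{rooted} if every element except the first has an earlier partner. For a rooted basis $B$ containing $e_0$, define $p_B$ along this order by $p_B(e_0):=0$ and
\begin{equation}\label{eq:rec}
p_B(g):=\begin{cases}
\min_h\, p_B(h) & \text{if $g\notin B$,}\\[2pt]
w(g)-\min_h\,\bigl(w(h)-p_B(h)\bigr) & \text{if $g\in B-e_0$,}
\end{cases}
\end{equation}
where $h$ runs over the earlier partners of~$g$. We call $w$ \emph{generic} if distinct subsets of $E-e_0$ of the same size have distinct $w$-weights.

\begin{thm}[Tropical critical points]\label{thm:crit}
Let $w$ have distinct entries.
\begin{enumerate}
\Item{a} The vectors $p_B$, for rooted bases $B\ni e_0$, are $\beta(M)$ distinct tropical critical points.
\Item{b} If $w$ is positive and $t$ extends $w$ by $t(e_0):=\min w$, then these are exactly the vectors $e\mapsto x\{e_0\}-x\{e\}$ with $x\in W(t)$.
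\Item{c} If $w$ is generic, then there are no other tropical critical points.
\end{enumerate}
\end{thm}

The proof uses no intersection theory. By Theorem~\ref{thm:count}(c), the tropical critical points for generic data can be listed with polynomial delay.

\begin{rem}
Genericity is needed in~(c). In Example~\ref{ex:K4}, with $e_0=12$ and $w=(1,2,3,4,5)$, all vectors $(0,0,0,2,2,s)$ with $2\leq s\leq3$ are tropical critical points. The tolerance problem singles out the two ends of this segment. The recursion remains meaningful for every $w$, with ties broken in any way. Being continuous in $w$, it gives the limits of the tropical critical points of those generic perturbations of $w$ that induce the chosen order.
\end{rem}

\paragraph{Arithmetic critical points}
Suppose that $M$ is represented by linear forms $\ell_e$ on $\RR^r$. On the real affine hyperplane $\ell_{e_0}=1$, with the zeros of the forms removed, consider the function
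\[
\Lambda_\eps:=\sum_{e\neq e_0}\eps^{w(e)}\log|\ell_e|\,.
\]
It has one critical point in each bounded region and no others (Varchenko~\cite{varchenko}).

\begin{thm}[Leading terms]\label{thm:arith}
Let $w$ be generic. For small $\eps>0$, the critical points of $\Lambda_\eps$ can be labelled bijectively as $\xi_B(\eps)$ by the rooted bases $B\ni e_0$ so that, as $\eps\to0$,
\[
\ell_e(\xi_B(\eps))=(\lambda_{B,e}+o(1))\,\eps^{p_B(e)}\qquad\text{for all $e\in E$.}
\]
The constants $\lambda_{B,e}$ are nonzero and are given by the recursion~\eqref{eq:eta} in Section~\ref{sec:arith}.
\end{thm}

\begin{rem}
For a graph, let $\ell_e$ be the potential difference across the edge $e$, and view $e_0$ as a unit battery. The critical points then correspond to the choices of conductances under which every other edge $e$ dissipates the power $\eps^{w(e)}$. They are the fixed-energy harmonic functions of Abrams and Kenyon~\cite{AK}. So tolerance is the tropical counterpart of \emph{dissipated power}. Theorem~\ref{thm:arith} also gives, for each generic $w$, a bijection between the rooted bases containing $e_0$ and the bounded regions. A bijection between these sets that depends only on the order was constructed by Gioan and Las Vergnas~\cite{GLV}.
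\end{rem}

\paragraph{Prescribed min-max weights}
Vectors of tolerances and of bottleneck weights are easy to recognize. For the min-max weights themselves, this is unlikely to be the case.

\begin{thm}[Hardness]\label{thm:np}
Given a $2$-connected graph with edge set $E$ (parallel edges allowed) and a vector $y:E\to\{0,1\}$, it is NP-complete to decide whether some weighting $x$ of its cycle matroid satisfies $x[e]=y(e)$ for all $e\in E$.
\end{thm}

\paragraph{Organization}
Section~\ref{sec:prelim} collects the known facts that we use. Section~\ref{sec:main} rewrites the condition $t_x=t$ as a system of equations that can be solved in the order of increasing tolerance. The theorems are derived in Sections~\ref{sec:foster}--\ref{sec:np}.

\section{Preliminaries}\label{sec:prelim}

Our terminology is that of Oxley~\cite{oxley}. For $S\subseteq E$, we write $\cl(S)$ for the closure of $S$, and $\cyc(S)$ for the union of all circuits contained in~$S$. If $F$ is a flat, then $\cyc(F)$ is a cyclic flat. A set containing no cocircuit has at most $n-r$ elements. A circuit and a cocircuit never share exactly one element.

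\paragraph{Partners}
The following facts are standard; see~\cite{oxley}, and~\cite{brualdi} for~(b).

\begin{prop}\label{prop:partners}
Let $B$ and $B'$ be bases of a matroid.
\begin{enumerate}
\Item{a} An element $g$ together with its partners relative to $B$ forms a circuit if $g\notin B$, and a cocircuit if $g\in B$.
\Item{b} For every $g\in B'\setminus B$, some $h\in B\setminus B'$ is a partner of $g$ relative to both $B$ and~$B'$.
\Item{c} The matroid is connected if and only if the graph of the partner relation of $B$ is connected.
\end{enumerate}
\end{prop}

\begin{prop}[{Jukna and Seiwert \cite[Lemma~1, Proposition~5, Theorem~5]{JS}}]\label{prop:JS}
Let $x$ be a weighting and $B$ a basis.
\begin{enumerate}
\Item{a} $B$ is $x$-optimal if and only if $x(e)\leq x(f)$ for all partners $e\in B$ and $f\notin B$.
\Item{b} If $B$ is $x$-optimal, then $x[g]$ is the smallest weight of a partner of $g$ when $g\in B$, and the largest weight of a partner of $g$ when $g\notin B$.
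\Item{c} If all tolerances are positive, then there is only one $x$-optimal basis.
\end{enumerate}
\end{prop}

\paragraph{Rooted bases}
Rooted bases can be defined for any linear order on the ground set. By Proposition~\ref{prop:partners}(a), an element has no earlier partner exactly when it is internally or externally \emph{active} in the sense of Tutte. The first element is always active. So the rooted bases are those counted by the two linear terms of the Tutte polynomial, and we have the following classical fact.

\begin{prop}[Crapo~\cite{crapo67,crapo69}]\label{prop:beta}
Let $N$ be a matroid on a linearly ordered set with at least two elements. Exactly $\beta(N)$ rooted bases contain the first element, and exactly $\beta(N)$ avoid it. Moreover, $\beta(N)>0$ if and only if $N$ is connected.
\end{prop}

\paragraph{The two ends of a tolerance}
For a weighting $x$, put
\[
u_x(e):=x\{e\}=\min\{x(e),x[e]\}\,,\qquad v_x(e):=\max\{x(e),x[e]\}\,,
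\]
so that $t_x=v_x-u_x$. If $B$ is $x$-optimal, then Proposition~\ref{prop:JS} gives $x=u_x$ on $B$ and $x=v_x$ outside~$B$. It also gives
\begin{equation}\label{eq:mono}
u_x(e)\leq u_x(f)\quad\text{and}\quad v_x(e)\leq v_x(f)\qquad\text{for all partners $e\in B$, $f\notin B$.}
\end{equation}
The next proposition is essentially due to Ardila~\cite{ardila} for $u_x$, and is the dual statement for~$v_x$.

\begin{prop}\label{prop:levels}
Let $x$ be a weighting.
\begin{enumerate}
\Item{a} If $s\in\RR$ and $S=\{e\colon x(e)\leq s\}$, then $\{e\colon u_x(e)\leq s\}=\cl(S)$ and $\{e\colon v_x(e)\leq s\}=\cyc(S)$.
\Item{b} The maximum of $u_x$ on every circuit, and the minimum of $v_x$ on every cocircuit, are attained at least twice.
\end{enumerate}
\end{prop}

\begin{proof}
We have $x[e]\leq s$ if and only if $C-e\subseteq S$ for some circuit $C\ni e$. This gives~(a). If $e$ were the only maximizer of $u_x$ on a circuit $C$, then by~(a) some flat would contain $C-e$ but not~$e$. If $e$ were the only minimizer of $v_x$ on a cocircuit $D$, then by~(a) with $s=v_x(e)$ some circuit would meet $D$ in $e$ alone. Both are impossible.
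\end{proof}

\section{Main lemma}\label{sec:main}

Fix a basis $B$ and a vector $t:E\to\RR_{\geq0}$. We encode a weighting $x$ by its \emph{signed weights}
\[
z(g):=-x(g)\ \text{ for $g\in B$}\,,\qquad z(g):=x(g)\ \text{ for $g\notin B$}\,.
\]
For partners $g$ and $h$, the sum $z(g)+z(h)$ is the change in the weight of $B$ when they are exchanged. By Proposition~\ref{prop:JS}(a,b), and since $t\geq0$, we have $x\in W(t,B)$ if and only if
\begin{equation}\label{eq:full}
\min\{z(g)+z(h)\colon \text{$h$ is a partner of $g$}\}=t(g)\qquad\text{for all $g\in E$.}
\end{equation}
We call a partner $h$ \emph{tight for $g$} if $z(g)+z(h)=t(g)$. Let $P(g)$ be the set of partners $h$ of $g$ with $t(h)\leq t(g)$.

\begin{lem}[Main lemma]\label{lem:main}
\leavevmode
\begin{enumerate}
\Item{a} A weighting $x$ lies in $W(t,B)$ if and only if all sets $P(g)$ are nonempty and
\begin{equation}\label{eq:tri}
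z(g)=t(g)-\min_{h\in P(g)}z(h)\qquad\text{for all $g\in E$.}
\end{equation}
In this case, every partner that is tight for $g$ lies in $P(g)$.
\Item{b} If all sets $P(g)$ are nonempty, then some continuous map $\RR^E\to W(t,B)$ fixes every point of $W(t,B)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:main}(a)]
Suppose that \eqref{eq:full} holds, and let $h$ be tight for~$g$. The equation for $h$ gives $t(h)\leq z(g)+z(h)=t(g)$. So $h\in P(g)$, and \eqref{eq:tri} follows.

Conversely, suppose that \eqref{eq:tri} holds. If a partner $h$ of $g$ is not in $P(g)$, then $g\in P(h)$, and hence $z(g)+z(h)\geq t(h)>t(g)$. Such partners do not affect the minimum in~\eqref{eq:full}, which therefore equals~$t(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}(b)]
To \emph{update} $g$ means to replace $z(g)$ by the right-hand side of~\eqref{eq:tri}. A \emph{level} is the set of all elements with a given value of~$t$. Starting from any $z$, go through the levels in increasing order of~$t$. In each level, update all elements one after another, and then do so a second time. The resulting map is continuous and fixes every solution of~\eqref{eq:tri}. It remains to show that its output is always a solution.

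Let $L$ be a level, with value~$s$. The equations for $g\in L$ involve only $L$ and lower levels, so we may check them right after $L$ has been processed. Consider the inequalities
\[
z(g)+z(h)\geq s\qquad(g\in L,\ h\in P(g))\,.
\]
For $g,h\in L$ we have $h\in P(g)$ if and only if $g\in P(h)$. So an update of $g\in L$ gives $z(g)$ the least value that satisfies all of these inequalities in which $z(g)$ occurs. Hence all the inequalities hold after the first pass. In the second pass, no update increases a variable or violates an inequality. Thus an inequality that holds with equality continues to do so. The second update of $g$ produces equality for some $h\in P(g)$, and so \eqref{eq:tri} holds for $g$ at the end of the pass.
\end{proof}

\section{Proofs of Theorems~\ref{thm:foster} and~\ref{thm:bases}}\label{sec:foster}

\begin{proof}[Proof of Theorem~\ref{thm:bases}]
(a) The condition says that all sets $P(g)$ are nonempty. It is necessary by Lemma~\ref{lem:main}(a). If it holds, then $W(t,B)$ is a retract of $\RR^E$ by Lemma~\ref{lem:main}(b), and so is nonempty and contractible.

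(b) Order the elements as $e_0,\dots,e_{n-1}$ so that $t(e_0)=t(e_1)\leq t(e_2)\leq\dots\leq t(e_{n-1})$. By Proposition~\ref{prop:beta}, there are $2\beta(M)$ rooted bases. For each of them, $P(e_i)$ is nonempty for all $i\geq1$. The earlier partner of $e_1$ must be $e_0$, so $e_1\in P(e_0)$, and $P(e_0)$ is nonempty too.

(c) The finitely many sets $W(t,B)$ cover $W(t)$. They are closed by~\eqref{eq:full}, connected by~(a), and pairwise disjoint by Proposition~\ref{prop:JS}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:foster}]
If $t=t_x$, apply Theorem~\ref{thm:bases}(a) to an $x$-optimal basis and to an element $g$ minimizing~$t$. The partner $h$ is a second minimizer. The converse follows from Theorem~\ref{thm:bases}(a,b), because $\beta(M)>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{sec:count}

Let $t$ be simple, and order the elements so that $0<t(e_0)=t(e_1)<t(e_2)<\dots<t(e_{n-1})$.

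(a) For any basis $B$ and any $i\geq1$, the set $P(e_i)$ consists of the earlier partners of~$e_i$. Also, $P(e_0)$ is nonempty exactly when $P(e_1)$ is. So $W(t,B)$ is nonempty if and only if $B$ is rooted. For a rooted basis, the equations \eqref{eq:tri} for $e_0$ and for $e_1$ both read $z(e_0)+z(e_1)=t(e_0)$. Hence $z(e_0)$ can be chosen freely, and it determines $z(e_1),z(e_2),\dots$ in turn. Thus $W(t,B)$ consists of one weighting and its shifts by constants. These sets are disjoint by Proposition~\ref{prop:JS}(c), and there are $2\beta(M)$ of them.

(b) Let $x\in W(t,B)$, and write $\{e_0,e_1\}=\{a,b\}$ with $a\in B$ and $b\notin B$. Consider the intervals $I(g):=[u_x(g),v_x(g)]$, of length~$t(g)$. By~\eqref{eq:mono}, the intervals of two partners $g,h$ both lie in the interval between $x(g)$ and~$x(h)$. If $h$ is tight for $g$, then $I(g)$ is this whole interval, and so $I(h)\subseteq I(g)$. In particular, $I(e_0)=[x(a),x(b)]$. Every $g\neq e_0$ has an earlier partner that is tight for it, so $I(e_0)\subseteq I(g)$ by induction. Therefore
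\[
x(e)\leq x(a)<x(b)\leq x(f)\qquad\text{for all $e\in B$ and $f\notin B$,}
\]
and $B$ consists of the $r$ lightest elements.

Now interchange the weights of $a$ and~$b$. The set of elements of weight at most $s$ changes only for $x(a)\leq s<x(b)$, and then it changes from $B$ to $B-a+b$. Both sets are bases, so both have closure $E$ and contain no circuit. By Proposition~\ref{prop:levels}(a), the vectors $u_x$ and $v_x$ do not change, and neither does~$t_x$. The new weighting is not a shift of $x$, since its optimal basis is $B-a+b$.

(c) By the proof of~(a), it is enough to list the rooted bases. If $n=2$, then both bases are rooted. Let $n\geq3$, and let $g$ be the last element. It is neither a loop nor a coloop, so it has an earlier partner relative to every basis. Deleting $g$ when $g\notin B$, or contracting it when $g\in B$, does not change the partner relation among the other elements. Hence the rooted bases of $M$ are the rooted bases of $M\setminus g$, together with the sets $B'+g$ for rooted bases $B'$ of~$M/g$.

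We recurse into those of the two minors that are connected. By Proposition~\ref{prop:partners}(c), this can be tested with $O(n^2)$ oracle calls. By Proposition~\ref{prop:beta}, no rooted basis is lost, and every recursive call produces at least one. The recursion has depth less than $n$, so the delay is polynomial. \qed

\section{Proof of Theorem~\ref{thm:dim}}

For the upper bound, let $x\in W(t,B)$, and let $s_1<\dots<s_k$ be the values taken by $u_x$ outside~$B$. By Proposition~\ref{prop:levels}(a), the sets $F_i:=\{g\colon u_x(g)\leq s_i\}$ are flats. Choose $f_i\notin B$ with $u_x(f_i)=s_i$. By~\eqref{eq:mono}, the circuit formed by $f_i$ and its partners lies in~$F_i$. So $f_i$ belongs to $\cyc(F_i)$, but not to $F_j$ for $j<i$. We obtain a chain
\[
\emptyset\subsetneq\cyc(F_1)\subsetneq\dots\subsetneq\cyc(F_k)\subseteq E
\]
of cyclic flats, whence $k\leq\hgt(M)$.

Every $f\notin B$ has weight $x(f)=s_i+t(f)$ for some~$i$. Every $e\in B$ has weight $x(e)=x(f)-t(e)$ for some partner~$f$. There are finitely many ways to choose $B$, $k$, these indices and these partners. For each choice, $x$ is an affine function of $(s_1,\dots,s_k)$. Thus $W(t)$ is covered by finitely many affine subspaces of dimension at most $\hgt(M)$.

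For the lower bound, take a chain $\emptyset=Z_0\subsetneq\dots\subsetneq Z_k=E$ of cyclic flats with $k=\hgt(M)$, and put $L_i:=Z_i\setminus Z_{i-1}$. Let $U$ be the open set of weightings in which, for all $i<k$, every element of $L_i$ is strictly lighter than every element of~$L_{i+1}$. Let $x\in U$ and $g\in L_i$. Since $Z_i$ is cyclic, some circuit through $g$ lies in~$Z_i$. Since $Z_{i-1}$ is a flat, every circuit through $g$ has a second element outside~$Z_{i-1}$. Hence $x[g]=x(g')$ for some $g'\in L_i$.

For each $i$, add a small constant $c_i$ to all weights in~$L_i$. This preserves all comparisons between weights, so the min-max weight of $g$ is still the weight of~$g'$. Both weights have moved by $c_i$, and the tolerance of $g$ is unchanged. So $\dim W(t_x)\geq k$. \qed

\section{Proof of Theorem~\ref{thm:crit}}\label{sec:crit}

Adding a constant to $w$ changes neither the tropical critical points, nor the vectors $p_B$, nor genericity. So assume that $w$ is positive, and extend it by $t(e_0):=\min w$ to a simple vector~$t$. By Proposition~\ref{prop:beta}, there are $\beta(M)$ rooted bases $B\ni e_0$. By Section~\ref{sec:count}, for each of them there is a unique $x_B\in W(t,B)$ with $x_B(e_0)=0$.

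\begin{proof}[Proof of Theorem~\ref{thm:crit}(a,b)]
Let $x=x_B$ and $p:=-u_x$. Then $z=p$ on $B$, and $z=w-p$ outside~$B$. With this substitution, the equations \eqref{eq:tri} for $g\neq e_0$ become~\eqref{eq:rec}. Hence
\[
p_B=-u_x\ \text{ on $E$}\,,\qquad w-p_B=v_x\ \text{ on $E-e_0$}\,,
\]
and $p_B$ is a tropical critical point by Proposition~\ref{prop:levels}(b). Every weighting in $W(t)$ arises from some $x_B$ by a shift and, possibly, the interchange of Theorem~\ref{thm:count}(b). The interchange preserves bottleneck weights, so (b) follows.

It remains to show that the vectors $p_B$ are distinct. Suppose that $p_B=p_{B'}$ with $B\neq B'$. Then $x_B$ and $x_{B'}$ have the same vectors $u$ and $v=u+t$. By Proposition~\ref{prop:partners}(b), some $g\in B'\setminus B$ and $h\in B\setminus B'$ are partners relative to both bases. Applying \eqref{eq:mono} to $B$ and to $B'$ gives $u(g)=u(h)$ and $v(g)=v(h)$. So $t(g)=t(h)$. As $t$ is simple, one of $g,h$ is~$e_0$. This contradicts $e_0\in B\cap B'$.
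\end{proof}

The auxiliary tree in the next proof is also used in~\cite{AEP}. We use it to turn a critical point into a weighting.

\begin{proof}[Proof of Theorem~\ref{thm:crit}(c)]
Let $w$ be generic, and let $p$ be a tropical critical point. Put $u:=-p$ on $E$, and $v:=w+u$ on $E-e_0$. On every circuit, $u$ attains its maximum at least twice. So a set on which $u$ is injective is independent, and $u$ takes at most $r$ values. Likewise, a subset of $E-e_0$ on which $v$ is injective contains no cocircuit, and $v$ takes at most $n-r$ values.

Form a bipartite multigraph $H$ with one left vertex for each value of $u$, and one right vertex for each value of~$v$. Each $g\in E-e_0$ is an edge joining $u(g)$ to~$v(g)$. Suppose that $H$ has a cycle, possibly of length two. Its edges split into two matchings that cover the same vertices. Since $w=v-u$, these matchings have the same $w$-weight, contradicting genericity. So $H$ is a forest with $n-1$ edges and at most $n$ vertices. It is therefore a tree, with exactly $r$ left and $n-r$ right vertices.

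Root $H$ at the left vertex $u(e_0)$. Every edge is the parent edge of exactly one vertex. Let $B$ consist of $e_0$ and the parent edges of the left vertices other than the root. Then $|B|=r$ and $u$ is injective on $B$, so $B$ is a basis. The set $E\setminus B$ consists of the parent edges of the right vertices, so $v$ is injective on it. Define
\[
x:=u\ \text{ on $B$}\,,\qquad x:=v\ \text{ on $E\setminus B$}\,.
\]

Let $f\notin B$. On the circuit formed by $f$ and its partners, the maximum of $u$ is attained at least twice, but at most once inside~$B$. So $u(f)$ is the largest $x$-weight of a partner of~$f$. Since $x(f)=u(f)+w(f)>u(f)$ for all $f\notin B$, Proposition~\ref{prop:JS} shows that $B$ is $x$-optimal and that $x[f]=u(f)$. Hence $u_x=u$, and $t_x=w$ outside~$B$.

Let $e\in B-e_0$. The cocircuit formed by $e$ and its partners avoids~$e_0$. The minimum of $v$ on it is attained at least twice, but at most once outside~$B$. So $v(e)$ is the smallest $x$-weight of a partner of $e$, that is, $x[e]=v(e)$. Hence $t_x(e)=v(e)-u(e)=w(e)$.

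Thus $t_x=w$ on $E-e_0$. The entries of $w$ are distinct, so Theorem~\ref{thm:foster} forces $t_x(e_0)=\min w$. We conclude that $x\in W(t,B)$ and $x(e_0)=0$. Therefore $B$ is rooted, $x=x_B$, and $p=-u_x=p_B$.
\end{proof}

\begin{rem}\label{rem:unique}
Let $w$ be generic, and apply this construction to $p=p_B$. By part~(a), it returns the basis $B$ itself. So $x_B$ is injective on $B$ and on $E\setminus B$. Consequently, under $x_B$, exactly one partner is tight for each element.
\end{rem}

\section{Proof of Theorem~\ref{thm:arith}}\label{sec:arith}

Adding a constant to $w$ only rescales $\Lambda_\eps$, so we keep the setting of Section~\ref{sec:crit}. The function $\Lambda_\eps$ is strictly concave on each region. On an unbounded region, it has a positive derivative along any recession direction. So the number of critical points is at most the number of bounded regions, which is $\beta(M)$ by Zaslavsky's theorem~\cite{zaslavsky}. It is therefore enough to construct, for each rooted basis $B\ni e_0$, one critical point with the stated asymptotics. Indeed, the vectors $p_B$ are distinct, so these $\beta(M)$ points are distinct for small~$\eps$.

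Fix $B$. Use the coordinates $y_e:=\ell_e$ for $e\in B$, where $y_{e_0}=1$. For $f\notin B$ we have $\ell_f=\sum_e a_{fe}y_e$, where $e$ runs over the partners of $f$ and all $a_{fe}$ are nonzero. Put $a_{ef}:=-a_{fe}$, and introduce the variables $y_f:=\eps^{w(f)}/\ell_f$ for $f\notin B$. For $e\in B-e_0$,
\[
\frac{\partial\Lambda_\eps}{\partial y_e}=\frac{\eps^{w(e)}}{y_e}-\sum_f a_{ef}y_f\,,
\]
where $f$ runs over the partners of~$e$. So the critical points correspond to the real solutions of
\[
y_g\sum_{h\text{ partner of }g}a_{gh}y_h=\eps^{w(g)}\qquad(g\neq e_0)\,.
\]
This is the arithmetic form of~\eqref{eq:full}. Let $z$ be the signed weights of $x_B$, and substitute $y_g=\eta_g\eps^{z(g)}$, with $\eta_{e_0}=1$. The system becomes
\[
\eta_g\sum_{h\text{ partner of }g}a_{gh}\,\delta_{gh}\,\eta_h=1\qquad(g\neq e_0)\,,\qquad\text{where }\ \delta_{gh}:=\eps^{z(g)+z(h)-t(g)}\,.
\]
By Remark~\ref{rem:unique}, exactly one partner $\sigma(g)$ is tight for~$g$. By Lemma~\ref{lem:main}(a), it precedes $g$ when $g\neq e_0$. We have $\delta_{g\sigma(g)}=1$, and by~\eqref{eq:full} all other $\delta_{gh}$ tend to zero with~$\eps$.

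Regard these other $\delta_{gh}$ as independent real parameters. When they vanish, the system has the solution $\eta^*$ given by
\begin{equation}\label{eq:eta}
\eta^*_{e_0}=1\,,\qquad \eta^*_g=\frac{1}{a_{g\sigma(g)}\,\eta^*_{\sigma(g)}}\quad(g\neq e_0)\,.
\end{equation}
At this solution, the Jacobian with respect to the $\eta_g$ is triangular, with the nonzero diagonal entries $a_{g\sigma(g)}\eta^*_{\sigma(g)}$. By the implicit function theorem, for small $\eps$ there is a solution $\eta=\eta^*+o(1)$. At the corresponding critical point,
\[
\ell_e=\eta_e\,\eps^{z(e)}=\eta_e\,\eps^{p_B(e)}\quad(e\in B)\,,\qquad
\ell_f=\eta_f^{-1}\eps^{w(f)-z(f)}=\eta_f^{-1}\eps^{p_B(f)}\quad(f\notin B)\,.
\]
This proves the theorem, with $\lambda_{B,e}=\eta^*_e$ for $e\in B$ and $\lambda_{B,f}=1/\eta^*_f$ for $f\notin B$. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{sec:np}

Let $Y:=\{e\colon y(e)=0\}$. A weighting $x$ with min-max weights $y$ exists if and only if some $S\subseteq E$ satisfies
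\begin{equation}\label{eq:S}
Y=\{e\colon e\in\cl(S-e)\}\,.
\end{equation}
Indeed, given $x$, take $S=\{e\colon x(e)\leq0\}$. Given $S$, let $x$ be $0$ on $S$ and $1$ elsewhere. So the problem is in NP.

For $Y=\{e_0\}$, we claim that such a set $S$ exists if and only if some circuit through $e_0$ is a flat. If $C$ is such a circuit, then $S=C-e_0$ satisfies~\eqref{eq:S}. Conversely, let $S$ satisfy~\eqref{eq:S}. A circuit inside $S$ would lie in $Y$, which is impossible as there are no loops. So $S$ is independent, $e_0\notin S$, and $\cl(S)=S+e_0$. This flat contains exactly one circuit $C$, and $e_0\in C$. Hence $C=\cyc(\cl(S))$ is a flat.

We now adapt the standard reduction for paths avoiding forbidden pairs~\cite{GMO}. Given a 3-CNF formula with $m\geq2$ clauses, take vertices $s_0,\dots,s_m$ and the edge $e_0=s_0s_m$. For each literal of the $j$th clause, add a new vertex adjacent to $s_{j-1}$ and~$s_j$. Join any two vertices of contradictory literals by two parallel edges. The resulting graph is $2$-connected.

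A cycle is a flat exactly when no other edge has both ends on it. So a cycle through $e_0$ that is a flat uses none of the doubled edges. A cycle through $e_0$ without doubled edges visits $s_0,\dots,s_m$ and exactly one literal of each clause. It is a flat if and only if no two of these literals are contradictory. Thus the vector $y$ whose only zero is at $e_0$ is a vector of min-max weights if and only if the formula is satisfiable. \qed

\end{document}
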